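\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathbb H}
\newcommand{\tri}{^{\triangle}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{The metric projections which are subadditive or convex with respect to a
pointed closed convex cone in Hilbert spaces\thanks{{\it 2020 A M S Subject
Classification:} Primary 90C33, Secondary 46A40, 52B11; {\it Key words and
phrases:} subadditive projections, isotone projections, polyhedric sets, perfectly
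centered polytopes, least elements.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C$ be a nonempty closed convex set with recession cone $K$ in a real Hilbert
space, and let $M$ be a pointed closed convex cone. We prove the equivalence of
three assertions: (i) the metric projection $P_C$ is convex with respect to the
order induced by $M$ (if $C$ is a cone, this means subadditive); (ii) $v-u\in M^*$
implies $P_Cv-P_Cu\in K$; (iii) $C$ is the closure of a directed union of
translates of $K$, and $M^*\subset F+(K^*\cap F^\perp)$ for every exposed face $F$
of $K$. Every such set is polyhedric, although $K$ need not be latticial. In a
Euclidean space such an $M$ exists exactly when $C$ is a translate of a subspace,
or of the orthogonal sum of a subspace and a right cone over a perfectly centered
polytope. We also characterize the pointed generating closed convex cones in $\R^n$
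and the matrices for which the linear complementarity problem is solved, for every
right hand side, by a feasible point which is least in the order induced by $M$.
The cone has to be polyhedral.
\end{abstract}

\section{Introduction}

In this paper the word cone always means a nonempty closed convex cone in a real
Hilbert space $\Hi$. The complementarity problem given by a cone $K$ and a mapping
$f$ asks for a point $z\in K$ such that $f(z)$ belongs to the dual cone $K^*$ and
is orthogonal to $z$. Its solutions are the fixed points of $z\mapsto P_K(z-f(z))$.
Order properties of the projection $P_K$, namely isotonicity and subadditivity, have
therefore been used to solve it by monotone iterations \cite{IN90b,NN12}. When the
order is induced by $K$ itself, few cones have these properties. For instance, a
pointed generating cone with isotone projection is latticial \cite{IN86,IN90}. The
two properties are dual to each other: S.~Z.~N\'emeth \cite{N12} proved that if
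$L=K^*$, then $P_K$ is isotone for the order of $K$ precisely when $P_L$ is
subadditive for the order of $L$. The Euclidean case is due to A.~B.~N\'emeth and
S.~Z.~N\'emeth \cite{NN12}.

For isotonicity, more sets have been reached by choosing the order independently of
the set \cite{NO12,NN13,NN16}. We know of no corresponding theory for
subadditivity. In particular, \cite{NN20} treats the order induced by the range of
the projection. However, the proof in \cite{N12} passes through a statement of just
this kind, namely that $P_K$ is subadditive for the order of the other cone $L$.
This suggests asking \emph{which metric projections are subadditive with respect to
some order}. For a set which is not a cone, the corresponding property is convexity
of the projection with respect to the order.

We answer this question for all orders induced by pointed cones. Call $e$ a
\emph{center} of the cone $K$ if $e\in F+(K^*\cap F^\perp)$ for each exposed face
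$F$ of $K$. For arbitrary cones $K$ and $M$ we show that $P_K$ is subadditive for
the order of $M$ if and only if it is isotone from the order of $M^*$ to the order
of $K$, and if and only if $M^*$ consists of centers of $K$ (Theorem \ref{tdual}).
The case $M=K^*$ gives the theorem of \cite{N12}. Our main result (Theorem
\ref{tmain}) states that, for pointed $M$, the closed convex sets whose projection
is convex for the order of $M$ are the closures of the directed unions of translates
of such cones. It also states that all these sets are polyhedric, so that their
projections are directionally differentiable.

If $M^*$ has an interior point, as it has for every pointed $M$ in a Euclidean
space, the answer becomes explicit (Theorem \ref{tpoly}). Up to a translation and a
linear summand, the set is $\{0\}$ or a right cone over a perfectly centered
polytope, and there is a smallest admissible $M$, given by finitely many normal
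vectors. Examples are the right cones over all regular polytopes. Finally, for
pointed generating cones in $\R^n$ we replace the projection by a linear
complementarity problem with an arbitrary matrix. We determine when it is solved,
for every right hand side, by the least feasible point in the order of a given
pointed cone (Theorem \ref{tlcp}). The underlying cone must again be polyhedral.
Thus no choice of matrix and order gives this property on a nonpolyhedral second
order or semidefinite cone.

Several ingredients have predecessors. On the nonnegative orthant, complementarity
problems solvable by linear programs and by least elements in a hidden order were
studied by Mangasarian \cite{Ma76} and by Cottle and Pang \cite{CP78}. There the
interior centers are the $n$-step vectors of Pang and Chandrasekaran \cite{PC85},
and the simplicial case of Theorems \ref{tpoly} and \ref{tlcp} is essentially the
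theory of hidden Minkowski matrices (see Morris and Lawrence \cite{ML89}). For
Hilbert spaces which are vector lattices see \cite{CD80}. For self-dual cones the
condition defining a center is that of a trace vector \cite{BI78}. Polyhedricity
goes back to Mignot \cite{Mi76} and Haraux \cite{Ha77}, and its classical proofs use
lattice operations, which are not available here. Pointwise convexity of solution
maps of obstacle problems has been used to obtain directional derivatives, for
example in \cite{Ch19}. Perfectly centered polytopes come from Broadie's work on
antiprisms \cite{Br85}; see also \cite{FW07,Do17,Pa26}. To the best of our
knowledge, it has not been shown before that convexity of the projection forces the
set to be polyhedric, or, in finite dimension, to arise from such a polytope.

Section 2 fixes the terminology and collects the tools. Section 3 contains the
duality and the main result. Section 4 treats the polyhedral case and Section 5 the
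linear complementarity problems.

\section{Preliminaries}

Let $(\Hi,\lng\cdot,\cdot\rng)$ be a nonzero real Hilbert space and
$\R_+=[0,\infty)$. A cone $M$ is \emph{pointed} if $M\cap(-M)=\{0\}$, and
\emph{generating} if $M-M=\Hi$. We write $x\le_My$ for $y-x\in M$. The \emph{dual}
of $M$ is
\[M^*=\{e\in\Hi:\lng e,x\rng\ge0\text{ for all }x\in M\}.\]
Since $M^{**}=M$, we have $x\le_My$ if and only if $\lng e,x\rng\le\lng e,y\rng$ for
all $e\in M^*$. Moreover, $M$ is pointed if and only if $M^*-M^*$ is dense. This is
the case if $\inte M^*\neq\emptyset$, and in finite dimension only then. The cones
$K$ and $L=K^*$ are called \emph{mutually dual}.

Let $M$ and $N$ be cones. A mapping $\rho:\Hi\to\Hi$ is \emph{$(N,M)$-isotone} if
$x\le_Ny$ implies $\rho(x)\le_M\rho(y)$. It is \emph{$M$-subadditive} if
$\rho(x+y)\le_M\rho(x)+\rho(y)$ for all $x,y$, and \emph{$M$-convex} if
\[\rho(tx+(1-t)y)\le_Mt\rho(x)+(1-t)\rho(y),\qquad x,y\in\Hi,\quad t\in[0,1].\]
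These properties pass to pointwise limits. The last two coincide for positively
homogeneous mappings, such as projections onto cones.

Let $C$ be a nonempty closed convex set and $P_C$ the metric projection onto it. We
recall (see \cite{Za71}) that $P_C$ is nonexpansive, that it is the gradient of
$\varphi(x)=\frac12(\|x\|^2-\dist(x,C)^2)$, and that
\begin{equation}\label{epyth}
\|y-P_Cx\|^2\le\|y-x\|^2-\dist(x,C)^2,\qquad y\in C.
\end{equation}
For $c\in C$, the sets $(C-c)/t$ decrease as $t>0$ increases. Their intersection is
the \emph{recession cone} $C_\infty$, which does not depend on $c$. The closure of
their union is the \emph{tangent cone} $T_C(c)$. The set $C$ is \emph{polyhedric} if
\begin{equation}\label{epolyhedric}
T_C(c)\cap l^\perp=T_F(c),\quad\text{where }F=C\cap(c+l^\perp),
\end{equation}
for all $c\in C$ and $l\in T_C(c)^*$.

We use Moreau's decomposition theorem \cite{Mo62} in the following form.

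\begin{lemma}\label{lm}
Let $K$ and $L$ be mutually dual cones and $x\in\Hi$. Then $k=P_Kx$, $l=P_L(-x)$ is
the only pair with $k\in K$, $l\in L$, $\lng k,l\rng=0$ and $x=k-l$.
\end{lemma}

The limits in the next lemma are standard. We include the short proofs.

\begin{lemma}\label{llim}
Let $C$ be a nonempty closed convex set, $c\in C$ and $x,h\in\Hi$.
\begin{enumerate}[(a)]
\item If $C$ is the closure of the union of an upward directed family of nonempty
closed convex sets $C_i$, then $P_{C_i}x\to P_Cx$.
\item $(P_C(c+th)-c)/t\to P_{T_C(c)}h$ as $t\downarrow0$.
\item $(P_C(x+th)-P_Cx)/t\to P_{C_\infty}h$ as $t\to\infty$.
\item If the set $F$ of minimizers of $\lng l,\cdot\rng$ on $C$ is nonempty, then
$P_C(x-sl)\to P_Fx$ as $s\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from (\ref{epyth}), because $\dist(x,C_i)\to\dist(x,C)$. Item (b)
is item (a) for the sets $D_t=(C-c)/t$.

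For (c) take $c=P_Cx$. The distances $\dist(h,D_t)$ increase and are bounded by
$\dist(h,C_\infty)$. By (\ref{epyth}), $P_{D_t}h$ converges as $t\to\infty$. Its
limit lies in $C_\infty$, at a distance at most $\dist(h,C_\infty)$ from $h$, so it
is $P_{C_\infty}h$. The quotient in (c) equals $P_{D_t}(h+(x-c)/t)$ and has the
same limit.

For (d) let $m$ be the minimum value. The point $y_s=P_C(x-sl)$ minimizes
$\|y-x\|^2+2s(\lng l,y\rng-m)$ on $C$. Hence
\[\|y_s-x\|^2+2s(\lng l,y_s\rng-m)\le\|P_Fx-x\|^2.\]
Thus $y_s$ is bounded, and each weak cluster point as $s\to\infty$ lies in $F$ and
equals $P_Fx$. The same inequality then gives norm convergence.
\end{proof}

For $N=M$ the next lemma is obtained in \cite{NN13,N12} from lattice-like
operations. We use instead the symmetry of a mixed second difference.

\begin{lemma}\label{lrec}
Let $C$ be a nonempty closed convex set and $M,N$ cones. Then $P_C$ is
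$(N,M)$-isotone if and only if it is $(M^*,N^*)$-isotone.
\end{lemma}

\begin{proof}
Let $P_C=\nabla\varphi$ be $(N,M)$-isotone, $e\in M^*$, $v\in N$ and $t>0$. Then
\begin{gather*}
\varphi(x+e+tv)-\varphi(x+e)-\varphi(x+tv)+\varphi(x)\\
=\int_0^1\lng e,P_C(x+se+tv)-P_C(x+se)\rng\,ds\ge0.
\end{gather*}
Dividing by $t$ and letting $t\downarrow0$ gives $\lng v,P_C(x+e)-P_Cx\rng\ge0$.
Hence $P_C(x+e)-P_Cx\in N^*$. The converse is the same implication for the pair
$(M^*,N^*)$.
\end{proof}

Let $K$ and $L$ be mutually dual cones. An \emph{exposed face} of $K$ is a set
$F=K\cap l^\perp$ with $l\in L$. This includes $K$ itself, and the other exposed
faces are called \emph{proper}. We denote by $V_F$ the closed linear span of $F$, by
$\Pi_F$ the orthogonal projection onto $V_F$, and by $F\tri=L\cap F^\perp$ the
\emph{conjugate face}. Since $F=K\cap V_F$, distinct exposed faces have distinct
projections $\Pi_F$. The elements of the cone
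\[Z(K)=\bigcap\{F+F\tri:F\text{ is an exposed face of }K\}\]
are the \emph{centers} of $K$. Equivalently, $e$ is a center if
\begin{equation}\label{ecenter}
\Pi_Fe\in F\quad\text{and}\quad e-\Pi_Fe\in L\quad\text{for every exposed face }F.
\end{equation}

A cone is \emph{polyhedral} if it is generated by finitely many vectors. All its
faces are then exposed. A polytope $Q$ is \emph{perfectly centered} if, for each
nonempty face $E$ of $Q$, the point of the affine hull of $E$ nearest to the origin
lies in the relative interior $\ri E$. A regular polytope with center $0$ is an
example. We call a cone \emph{perfectly centered} if it is $\{0\}$ or a right cone
$\R_+(e+Q)$, where $e\ne0$ and $Q\subset e^\perp$ is a perfectly centered polytope.

Let $K$ be a pointed polyhedral cone. If $G$ is a face of $K$ and $F$ is a facet of
$G$, let $u_{F,G}\in V_G$ be the unit vector orthogonal to $F$ and belonging to
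$G^*$. Let $U_K$ be the cone generated by all the vectors $u_{F,G}$.

\begin{lemma}\label{lpc}
If $K$ is a pointed polyhedral cone, then $Z(K)=U_K^*$. This cone has nonempty
interior if and only if $K$ is perfectly centered.
\end{lemma}

\begin{proof}
We may assume $K\ne\{0\}$. We have $\Pi_Ge\in G$ if and only if
$\lng e,u_{F,G}\rng\ge0$ for all facets $F$ of $G$. So $e\in U_K^*$ is equivalent to
the first half of (\ref{ecenter}). For a face $F$, the cone $(I-\Pi_F)K$ is pointed
and polyhedral, and its faces are the images of the faces containing $F$. It is
therefore generated by the vectors $u_{F,G}$ with this $F$. Hence $e\in U_K^*$ also
implies $\lng e-\Pi_Fe,k\rng=\lng e,(I-\Pi_F)k\rng\ge0$ for $k\in K$. Thus
$Z(K)=U_K^*$.

The interior of $U_K^*$ is given by the strict inequalities, that is, by
$\Pi_Ge\in\ri G$ for every face $G$. If such an $e$ exists, we may replace it by
$\Pi_Ke$. The functional $\lng e,\cdot\rng$ is positive on the extreme rays, so
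$K=\R_+(e+Q)$ for a polytope $Q\subset e^\perp$.

Now consider any cone of this form. Let $G=\R_+(e+E)$, where $E$ is a nonempty face
of $Q$, and let $q$ be the point of the affine hull of $E$ nearest to $0$. Both $e$
and $q$ are orthogonal to $E-q$, and $V_G=\R(e+q)+\spn(E-q)$. Hence $\Pi_Ge$ is a
positive multiple of $e+q$. It lies in $\ri G$ if and only if $q\in\ri E$. This
proves both implications.
\end{proof}

\section{The main result}

We begin with the duality for cones. The first three steps of the proof adapt the
computations of \cite{N12}, where $M=L$.

\begin{theorem}\label{tdual}
Let $K$ and $L$ be mutually dual cones and $M$ any cone in $\Hi$. The following
statements are equivalent:
\begin{enumerate}[(i)]
\item $P_K$ is $M$-subadditive.
\item $P_L$ is $M$-subadditive.
\item $P_K$ is $(L,M)$-isotone.
\item $P_K$ is $(M^*,K)$-isotone.
\item $P_Kx\le_My$ for all $x\in\Hi$ and $y\in K\cap(x+L)$.
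\item $M^*\subset Z(K)$.
\end{enumerate}
\end{theorem}

\begin{proof}

(i)$\iff$(ii): By Lemma \ref{lm}, $P_Lx=x+P_K(-x)$.
\vspace{1mm}

(i)$\implies$(iii): If $x\le_Ly$, then $P_K(x-y)=0$, and so
$P_Kx\le_MP_Ky+P_K(x-y)=P_Ky$.
\vspace{1mm}

(iii)$\implies$(v)$\implies$(i): The first implication holds because $P_Ky=y$ on
$K$. The second holds because $P_Kx+P_Kx'\in K\cap(x+x'+L)$.
\vspace{1mm}

(iii)$\iff$(iv): This is Lemma \ref{lrec}.
\vspace{1mm}

(i)$\implies$(vi): Let $e\in M^*$. The function $p(x)=\lng e,P_Kx\rng$ is continuous
and sublinear. Hence
\[D=\{a\in\Hi:\lng a,x\rng\le p(x)\text{ for all }x\in\Hi\}\]
is weakly compact, and $p(x)=\max_{a\in D}\lng a,x\rng$ by the Hahn--Banach theorem.
Since $p=0$ on $-L$ and $p=\lng e,\cdot\rng$ on $K$, each $a\in D$ satisfies
$a\in K$ and $e-a\in L$.

Fix $l\in L$ and $F=K\cap l^\perp$. For $k\in F$, Lemma \ref{lm} gives
$p(k-l)=\lng e,k\rng$. So there is an $a\in D$ with
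\[\lng e-a,k\rng+\lng a,l\rng=0.\]
Both terms are nonnegative, so both vanish. Thus the weakly compact sets
\[D_k=\{a\in D\cap F:\lng e-a,k\rng=0\},\qquad k\in F,\]
are nonempty. As $D_k\cap D_{k'}=D_{k+k'}$, they have a common point $a$. Then
$a\in F$ and $e-a\in F\tri$.
\vspace{1mm}

(vi)$\implies$(v): Write $x=k-l$ as in Lemma \ref{lm}. Then $k=P_Kx$ lies in
$F=K\cap l^\perp$. Any $e\in M^*$ is a sum $a+b$ with $a\in F$ and $b\in F\tri$. For
$y\in K\cap(x+L)$ we get
\[\lng e,y\rng\ge\lng a,y\rng\ge\lng a,x\rng=\lng a,k\rng=\lng e,k\rng.\]
Hence $k\le_My$.
\end{proof}

For $M=L$, the equivalence of (ii) and (iv) is the theorem of \cite{N12}. Item (vi)
adds that these properties hold exactly when every point of $K$ is a center of $K$.

\begin{theorem}\label{tmain}
Let $M$ be a pointed cone and $C$ a nonempty closed convex set in $\Hi$, and let
$K=C_\infty$. The following statements are equivalent:
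\begin{enumerate}[(i)]
\item $P_C$ is $M$-convex.
\item $P_C$ is $(M^*,K)$-isotone.
\item $M^*\subset Z(K)$, and $C$ is the closure of the union of an upward directed
family of translates of $K$.
\end{enumerate}
If they hold, then $C$ is polyhedric.
\end{theorem}

\begin{proof}

(i)$\implies$(ii): For $e\in M^*$ the function $t\mapsto\lng e,P_C(x+th)\rng$ is
convex, so its difference quotients increase. By Lemma \ref{llim}(c),
\[P_C(x+h)-P_Cx\le_MP_Kh.\]
The right hand side vanishes for $h\in-K^*$. Thus $P_C$ is $(K^*,M)$-isotone, and
Lemma \ref{lrec} gives (ii).
\vspace{1mm}

(ii)$\implies$(iii): By Lemma \ref{llim}(c), $P_K$ is a pointwise limit of
$(M^*,K)$-isotone mappings. Hence $M^*\subset Z(K)$ by Theorem \ref{tdual}. For
$e\in M^*$ put
\[C_e=P_C(-e)+K\subset C.\]
If $e,e'\in M^*$, then (ii) gives $C_e\cup C_{e'}\subset C_{e+e'}$, so the family is
directed. It also gives $P_C(e'-e)\in C_e$. The differences $e'-e$ are dense in
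$\Hi$ and $P_C$ is continuous. Therefore the union of the sets $C_e$ is dense in
$P_C(\Hi)=C$.
\vspace{1mm}

(iii)$\implies$(i): By Theorem \ref{tdual}, each mapping
$x\mapsto P_{c+K}x=c+P_K(x-c)$ is $M$-convex. By Lemma \ref{llim}(a), so is $P_C$.
\vspace{1mm}

It remains to derive (\ref{epolyhedric}) from (i). Let $c\in C$, $T=T_C(c)$,
$l\in T^*$ and $F=C\cap(c+l^\perp)$. The sets of minimizers of $\lng l,\cdot\rng$ on
$C$ and on $T$ are $F$ and $T\cap l^\perp$, respectively. Fix $h\in\Hi$ and
$e\in M^*$, and define
\[g(s,t)=\frac1t\lng e,P_C(c+th-stl)-c\rng,\qquad s\ge0,\quad t>0.\]
By convexity, $g$ is nondecreasing in $t$. As a function of $s$ it is convex and, by
Lemma \ref{llim}(d), has a finite limit at infinity. So it is nonincreasing in $s$.
Consequently both iterated limits, as $t\downarrow0$ and $s\to\infty$, equal
$\inf g$. By items (b) and (d) of Lemma \ref{llim} they are
\begin{align*}
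\lim_{s\to\infty}\lim_{t\downarrow0}g(s,t)
&=\lim_{s\to\infty}\lng e,P_T(h-sl)\rng=\lng e,P_{T\cap l^\perp}h\rng,\\
\lim_{t\downarrow0}\lim_{s\to\infty}g(s,t)
&=\lim_{t\downarrow0}\frac1t\lng e,P_F(c+th)-c\rng=\lng e,P_{T_F(c)}h\rng.
\end{align*}
Since $M^*-M^*$ is dense, $P_{T\cap l^\perp}h=P_{T_F(c)}h$ for every $h$. Hence
$T\cap l^\perp=T_F(c)$.
\end{proof}

By the theorem of Mignot and Haraux \cite{Mi76,Ha77}, the projection onto a
polyhedric set $C$ is directionally differentiable at every $x$, and its derivative
is the projection onto $T_C(P_Cx)\cap(x-P_Cx)^\perp$. This therefore holds for all
the sets in Theorem \ref{tmain}.

One translate is not enough in (iii). The set
$C=\{x\in\ell^2:x_i\ge-1\text{ for all }i\}$ has an $\ell^2_+$-convex projection,
but it is not a translate of $\ell^2_+$. Nor can the pointedness of $M$ be omitted.
The cone of positive semidefinite matrices of order at least two is not polyhedric,
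but the identity matrix is a center of it. So its projection is subadditive with
respect to the halfspace of matrices with nonnegative trace.

The following infinite dimensional example shows that no lattice structure is
implied. In $\Hi=\R\oplus L^2[0,1]$ consider the cones
\begin{gather*}
K=\{(t,f):\|f\|_1\le t\},\qquad L=K^*=\{(t,f):\|f\|_\infty\le t\},\\
M=\{(t,f):\|f\|_1\le3t\}.
\end{gather*}
The cone $M$ is pointed, and we claim that $P_K$ and $P_L$ are $M$-subadditive. By
Theorem \ref{tdual} it suffices to show that $(1,g)\in Z(L)$ if
$\|g\|_\infty\le1/3$. Let $G$ be the face of $L$ exposed by $(s,w)\in K$. If
$s>\|w\|_1$, then $G=\{0\}$ and $(1,g)\in K=G\tri$. If $s=\|w\|_1$, put
$\sigma=\sgn w$ and $E=\{w\ne0\}$. Then $G$ consists of the pairs $(t,f)\in L$ with
$f=-t\sigma$ on $E$. Take
\[t=\frac{1-\int\sigma g}{1+|E|}\ge\frac13,\qquad
f=-t\sigma\text{ on }E,\qquad f=g\text{ off }E.\]
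Then $(t,f)\in G$. Also $\sigma(g-f)=|g-f|$ and $\|g-f\|_1=1-t$, so
$(1-t,g-f)\in G\tri$. This proves the claim.

On the other hand, let $w_1,w_2\in L^2[0,1]$ have disjoint supports and
$\|w_i\|_1=1$. Then
\[(1,w_1)+(1,-w_1)=(1,w_2)+(1,-w_2).\]
If $0\le_K(s,w)\le_K(1,\pm w_i)$, equality in the triangle inequality shows that
$s=\|w\|_1$ and that $w$ vanishes off the support of $w_i$. So the two sums have no
common refinement. The Riesz decomposition property fails, and $K$ is not latticial.

\section{The polyhedral case}

In a Euclidean space, the condition on $M$ in the next theorem just says that $M$ is
pointed.

\begin{theorem}\label{tpoly}
Let $C$ be a nonempty closed convex set in $\Hi$. The following statements are
equivalent:
\begin{enumerate}[(i)]
\item $P_C$ is $M$-convex for some cone $M$ with $\inte M^*\ne\emptyset$.
\item $C=c+V+K$, where $c\in\Hi$, $V$ is a closed subspace and $K\subset V^\perp$ is
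a perfectly centered (in particular, finite dimensional and polyhedral) cone.
\end{enumerate}
If they hold, then the cones $M$ for which $P_C$ is $M$-convex are exactly those
containing $U_K$.
\end{theorem}

\begin{proof}

(ii)$\implies$(i): We have $P_Cx=c+P_V(x-c)+P_K(x-c)$, and $P_V$ is linear. So $P_C$
is $M$-convex if and only if $P_K$ is. By Theorem \ref{tdual} and Lemma \ref{lpc}
this means $M^*\subset U_K^*$, that is, $U_K\subset M$. This proves the last
assertion. By Lemma \ref{lpc}, the cone $M=U_K$ satisfies (i).
\vspace{1mm}

(i)$\implies$(ii): Let $V=C_\infty\cap(-C_\infty)$ and $K=C_\infty\cap V^\perp$.
Then $K$ is pointed and $P_{C_\infty}=P_V+P_K$. By Lemma \ref{llim}(c), $P_K$ is
$M$-convex. So $M^*\subset Z(K)$, and $K$ is polyhedric by Theorem \ref{tmain}.
Choose a unit vector $e$ and $\delta>0$ such that the closed ball $B(e,\delta)$ lies
in $M^*$. By (\ref{ecenter}), each exposed face $F$ of $K$ satisfies
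\begin{equation}\label{eint}
\Pi_Fe+v\in F\quad\text{for all }v\in V_F\text{ with }\|v\|\le\delta.
\end{equation}

\emph{Step 1: the exposed faces are uniformly separated.} Let $\beta$ be a bilinear
form which is nonnegative on $B(e,\delta)\times B(e,\delta)$. The identity
$\beta(e+u,e-v)+\beta(e-u,e+v)=2\beta(e,e)-2\beta(u,v)$ and homogeneity give
\begin{equation}\label{ebil}
\delta^2\beta(u,v)\le\beta(e,e)\|u\|\|v\|,\qquad u,v\in\Hi.
\end{equation}
Let $F\ne G$ be exposed faces. By (\ref{ecenter}) we may take
$\beta(u,v)=\lng\Pi_Fu,(I-\Pi_G)v\rng$, which yields
\[\delta^2\|(I-\Pi_G)\Pi_F\|\le\lng\Pi_Fe,e-\Pi_Ge\rng.\]
Add to this the inequality with $F$ and $G$ interchanged. The right hand sides sum
to $\|\Pi_Fe-\Pi_Ge\|^2$. Since $\Pi_F-\Pi_G=(I-\Pi_G)\Pi_F-\Pi_G(I-\Pi_F)$, we also
have
\begin{equation}\label{egap}
\|\Pi_F-\Pi_G\|\le\|(I-\Pi_G)\Pi_F\|+\|(I-\Pi_F)\Pi_G\|.
\end{equation}
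Hence
\[\delta^2\|\Pi_F-\Pi_G\|\le\|\Pi_Fe-\Pi_Ge\|^2
\le\|\Pi_F-\Pi_G\|\,\|\Pi_Fe-\Pi_Ge\|,\]
and therefore
\begin{equation}\label{esep}
\|\Pi_Fe-\Pi_Ge\|\ge\delta^2.
\end{equation}

\emph{Step 2: $K$ is finite dimensional.} Suppose $K\ne\{0\}$. Then $K\neq V_K$, so
$K$ has a proper exposed face. If $F\subsetneq G$ are exposed faces, then
$\|\Pi_Ge\|^2\ge\|\Pi_Fe\|^2+\delta^4$ by (\ref{esep}). So chains of exposed faces
are finite, and there is a maximal proper exposed face $F$.

Put $k=\Pi_Fe$ and $T=T_K(k)$. Then $K\subset T\subsetneq V_K$. By (\ref{eint}), $T$
contains $V_F$ and has nonempty interior in $V_K$. Let $h$ be a boundary point of
$T$ in $V_K$. There is a nonzero $l\in V_K\cap T^*$ with $\lng l,h\rng=0$. The proper
exposed face $K\cap l^\perp$ contains $F$, so it equals $F$. Polyhedricity now gives
$h\in T_F(k)\subset V_F$. Thus $V_F$ contains the boundary of $T$, and so
$V_K\setminus V_F$ is disconnected. It follows that $V_F$ has codimension one in
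$V_K$.

Let $u\in V_K\cap K^*$ be the unit vector orthogonal to $V_F$. By (\ref{eint}),
$\Pi_Ke-\delta u\in K$, and hence $\lng e,u\rng\ge\delta$. By Lemma \ref{llim}(d),
$F$ is again a pointed cone with $M$-convex projection. Unless $F=\{0\}$, we can
repeat the argument with $F$ in place of $K$ and the same $e$ and $\delta$. The
successive vectors $u$ are orthonormal. By Bessel's inequality the process reaches
$\{0\}$ after at most $\delta^{-2}$ steps. So $\dim V_K\le\delta^{-2}$.

\emph{Step 3: $K$ is perfectly centered.} The points $\Pi_Fe$ lie in the unit ball
of $V_K$. By (\ref{esep}) and Step 2 there are finitely many exposed faces. Choose an
exposing vector $l_F$ for each proper one. If $x\in V_K\setminus K$, the segment
from a point of $\ri K$ to $x$ crosses a proper exposed face $F$, and then
$\lng l_F,x\rng<0$. So $K$ is given in $V_K$ by finitely many linear inequalities,
and is polyhedral. It is perfectly centered by Lemma \ref{lpc}.

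\emph{Step 4: $C$ is a translate of $C_\infty$.} By Theorem \ref{tmain}, $C$ is the
closure of a directed union of sets $c_i+C_\infty$. Fix one of the points $c_i$ and
call it $c_0$. The set $D=C\cap(c_0-K)$ is closed, convex and finite dimensional,
and its recession cone is $C_\infty\cap(-K)=\{0\}$. So it is compact. Each member of
the family which contains $c_0$ can be written as $c+C_\infty$ with $c\in D$, by
changing $c_i$ by a vector of $V$. By directedness, the compact sets
$D\cap(c_i-C_\infty)$ have the finite intersection property. A common point $c$
satisfies $c_i+C_\infty\subset c+C_\infty\subset C$ for every $i$. Hence
$C=c+C_\infty=c+V+K$.
\end{proof}

The bound $\dim V_K\le\delta^{-2}$ of Step 2 is attained by $K=M=\R^n_+$, with $e$
on the diagonal. If $K$ is perfectly centered and $e\in\inte Z(K)$, then item (v) of
Theorem \ref{tdual} shows that $P_Kx$ is the only minimizer of $\lng e,y\rng$
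subject to $y\in K$ and $y-x\in K^*$. So the projection is computed by a linear
program whose objective does not depend on $x$.

\section{Linear complementarity problems}

Let $K$ be a pointed generating cone in $\R^n$, $L=K^*$, and $A$ any real
$n\times n$ matrix. Given $q\in\R^n$, a point $z$ is \emph{feasible} if $z\in K$ and
$Az-q\in L$. It is a \emph{solution} if moreover $\lng z,Az-q\rng=0$. For $A=I$ the
solution is $P_Kq$, and statement (i) below is item (v) of Theorem \ref{tdual}.

\begin{theorem}\label{tlcp}
Let $K$ and $A$ be as above and let $M\subset\R^n$ be a pointed cone. The following
statements are equivalent:
\begin{enumerate}[(i)]
\item For every $q\in\R^n$ there is a solution $z(q)$ such that $z(q)\le_My$ for all
feasible points $y$.
\item $K$ is polyhedral and $M^*\subset A^\top F+F\tri$ for every face $F$ of $K$.
\end{enumerate}
If they hold, then the poset of nonempty intervals of the face lattice of $K$,
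ordered by inclusion, is isomorphic to the poset of nonempty faces of a polytope.
\end{theorem}

\begin{proof}
Fix a ball $B(e,\delta)\subset M^*$. Suppose that $F$ is an exposed face with
$M^*\subset A^\top F+F\tri$. Then the linear mapping $(a,b)\mapsto A^\top a+b$ from
$V_F\times V_F^\perp$ to $\R^n$ is onto, and hence bijective. Denote its inverse by
$(R_F,S_F)$, and put $a_F=R_Fe$ and $b_F=S_Fe$. We have
\begin{equation}\label{ers}
R_FM^*\subset F,\qquad S_FM^*\subset F\tri.
\end{equation}
In particular, $a_F$ is interior to $F$ in $V_F$, and $b_F$ is interior to $F\tri$
in $V_F^\perp$. The bijectivity means that $\Pi_FA^\top$ is invertible on $V_F$. So
is its adjoint $\Pi_FA$, and therefore $(k,l)\mapsto Ak-l$ is also a bijection from
$V_F\times V_F^\perp$ to $\R^n$.
\vspace{1mm}

(i)$\implies$(ii): The point $z(q)$ is unique because $M$ is pointed. The mapping
$z$ is positively homogeneous. It is $M$-subadditive, since $z(q)+z(q')$ is feasible
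for $q+q'$. Finite sublinear functions on $\R^n$ are Lipschitz and $M^*$ spans
$\R^n$, so $z$ has a Lipschitz constant $\lambda$. Put
\[\Psi(q)=z(q)-(Az(q)-q),\qquad\Phi(x)=AP_Kx-P_L(-x).\]
These mappings are continuous, and $\Phi(\Psi(q))=q$ by Lemma \ref{lm}. The range of
$\Psi$ is open by Brouwer's invariance of domain theorem. It is closed, being the
fixed point set of $\Psi\circ\Phi$. So $\Psi$ is onto, which gives
\begin{equation}\label{eunique}
z(Ak-l)=k\quad\text{whenever }k\in K,\ l\in L,\ \lng k,l\rng=0.
\end{equation}

Let $w\in M^*$, let $F=K\cap l^\perp$ with $l\in L$, and let $k\in\ri F$. The
sublinear function $p=\lng w,z(\cdot)\rng$ has a linear minorant $\lng a,\cdot\rng$
which agrees with it at $Ak-l$, and necessarily $\|a\|\le\lambda\|w\|$. Evaluating on
$-L$ and on $AK$ by (\ref{eunique}) gives $a\in K$ and $b=w-A^\top a\in L$. Equality
at $Ak-l$ gives $\lng b,k\rng+\lng a,l\rng=0$. Hence $a\in F$ and $b\in F\tri$. Thus
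$M^*\subset A^\top F+F\tri$ for every exposed face $F$, and
$\|R_Fw\|\le\lambda\|w\|$ on $M^*$. Since $M^*$ contains a ball, the operators $R_F$
and $S_F=I-A^\top R_F$ are bounded uniformly in $F$.

Let $F\ne G$ be exposed faces and $d=a_F-a_G$. By (\ref{ers}), inequality
(\ref{ebil}) applies to $\beta(u,v)=\lng R_Fu,S_Gv\rng$. For $a\in V_F$ and
$b\in V_G^\perp$ we have $\beta(A^\top a,b)=\lng a,b\rng$. Therefore
\[\delta^2\|(I-\Pi_G)\Pi_F\|\le\|A\|\lng a_F,b_G\rng.\]
Moreover, $\lng a_F,b_G\rng+\lng a_G,b_F\rng=\lng d,b_G-b_F\rng=\lng d,A^\top d\rng$.
Interchanging $F$ and $G$, adding, and using (\ref{egap}), we obtain
\[\delta^2\|\Pi_F-\Pi_G\|\le\|A\|^2\|d\|^2.\]
On the other hand, $d=a_F-R_G(A^\top a_F+b_F)$. The operator $I-R_GA^\top$ vanishes
on $V_G$ and $R_G$ vanishes on $V_G^\perp$, so
\[d=(I-R_GA^\top)(\Pi_F-\Pi_G)a_F+R_G(\Pi_F-\Pi_G)b_F.\]
Hence $\|d\|\le\gamma\|\Pi_F-\Pi_G\|$, with $\gamma$ independent of $F$ and $G$. The
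two estimates bound $\|\Pi_F-\Pi_G\|$ below by a positive constant. By compactness,
$K$ has finitely many exposed faces. As in Step 3 of the proof of Theorem
\ref{tpoly}, it is polyhedral.
\vspace{1mm}

(ii)$\implies$(i): Consider the polyhedron $Y=\{a\in K:e-A^\top a\in L\}$. It is
given by the inequalities $\lng-l,a\rng\le0$ and $\lng Ak,a\rng\le\lng k,e\rng$,
where $l$ and $k$ run through generators of $L$ and $K$. At the point $a_F\in Y$ the
active inequalities are those with $l\in F\tri$ and $k\in F$. So the outer normal
cone of $Y$ at $a_F$ is
\[N_F=AF-F\tri.\]
It is linearly isomorphic to $F\times F\tri$ and has dimension $n$. Hence the points
$a_F$ are vertices of $Y$, and they are distinct because $a_F\in\ri F$.

The faces of $N_F$ are the cones $AE-G\tri$, where $E\subset F\subset G$ are faces
of $K$. Such a cone lies in both $N_E$ and $N_G$. So each proper face of $N_F$ lies
in some $N_{F'}$ with $F'\ne F$. Consequently each edge of $Y$ issuing from $a_F$
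ends at another vertex $a_{F'}$.

Given $q$, choose $F$ to maximize $\lng q,a_F\rng$. Then $\lng q,\cdot\rng$ increases
along no edge issuing from $a_F$, so $q\in N_F$. Write $q=Ak-l$ with $k\in F$ and
$l\in F\tri$. Then $k$ is a solution. Let $y$ be feasible and $w\in M^*$, and write
$w=A^\top a+b$ with $a\in F$ and $b\in F\tri$. We get
\[\lng w,y\rng\ge\lng a,Ay\rng\ge\lng a,q\rng=\lng a,Ak\rng=\lng w,k\rng.\]
Hence $k\le_My$, which proves (i).
\vspace{1mm}

Finally, the cones $N_F$ cover $\R^n$. So $Y$ is a polytope, and its normal fan
consists of the cones $AE-G\tri$ with $E\subset G$. By (\ref{eunique}), we have
$AE-G\tri\subset AE'-(G')\tri$ if and only if $E\subset E'$ and $G'\subset G$, that
is, if and only if the interval $[E,G]$ contains $[E',G']$. Passing from faces to
normal cones also reverses inclusion, and the last assertion follows.
\end{proof}

For $A=I$, the last assertion recovers the known fact that a perfectly centered
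polytope has an antiprism \cite{Br85}; compare also \cite{Pa26}. We combine our
theorems with two results from the paper of Dobbins \cite[Theorems 3.4 and
3.9]{Do17}. First, every three dimensional polytope is combinatorially equivalent to
a perfectly centered one. Second, there is a four dimensional polytope such that the
poset of intervals of its face lattice is not the combinatorial type of any polytope.

\begin{corollary}
\begin{enumerate}[(a)]
\item If $n\le4$, then every pointed generating polyhedral cone in $\R^n$ has the
same face lattice as some cone in $\R^n$ whose projection is subadditive with respect
to a pointed cone.
\item There is a pointed generating polyhedral cone in $\R^5$ with the following
property. For every pointed generating cone $K\subset\R^5$ with the same face
lattice, statement (i) of Theorem \ref{tlcp} fails for all matrices $A$ and all
pointed cones $M$. In particular, $P_K$ is not subadditive with respect to any
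pointed cone.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem \ref{tpoly} to the right cones over the regular polytopes of
dimension at most two and over the perfectly centered three dimensional polytopes.
For (b), take the cone over the four dimensional polytope of Dobbins. Then apply the
last assertion of Theorem \ref{tlcp} and, for $A=I$, Theorem \ref{tdual}.
\end{proof}

\end{document}
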